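# ON THE AVERAGE NUMBER OF LOCAL SOLUTIONS UNDER BUDGET CONSTRAINTS WITH ECONOMIES OF SCALE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper counts the local solutions that arise when a nondecreasing concave budget constraint is added to a linear program of packing type in $n$ variables. For a particular objective, their number can grow without limit as linear constraints are added. When the objective coefficients are independent exponential random variables, however, the expected number is at most

$$(n-2)2^{n-1}+2,$$

whatever the number of linear constraints. This constant is best possible for every $n$. For a fixed number $k$ of such budgets, the supremum of the expected number of strict local solutions is asymptotic, as $n\to\infty$, to $\binom nk2^{n-k}$. A small example is worked out.

## 1. INTRODUCTION

The problem considered here, denoted B, is

$$\text{(B)}\qquad \max\ cx\quad\text{subject to:}\quad F\begin{cases}x\in P=\{x\ge 0: Ax\le b\}\\ g_l(x)\le 0,\quad l=1,\dots,k,\end{cases}$$

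where $A$ is a nonnegative $m\times n$ matrix with no zero column and $b>0$. Each $g_l:\mathbb R^n_+\to\mathbb R$ is concave and nondecreasing, with $g_l(0)\le0$. It represents expenditure less available funds. Neither separability nor differentiability is assumed, and fixed charges are allowed. A finite concave function on the orthant is lower semicontinuous (12, Theorem 10.2), so $F$ is compact.

A point $z\in F$ is a *local solution* if $cx\le cz$ for all $x\in F$ near $z$. It is *strict* if the inequality is strict for $x\ne z$. We ask how many local solutions a typical objective has when the constraints are as unfavorable as possible. Throughout, the constraints are fixed and $c_1,\dots,c_n$ are independent exponential variables of mean one. Thus the relative profits $c/\sum_jc_j$ are uniformly distributed on the unit simplex $\Delta$. Other means are covered by rescaling the variables.

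Rosen (13) and Meyer (9) treated reverse convex constraints by successive linearization, which need not reach a global solution. Bansal and Jacobsen (2) characterized local solutions in a class of problems motivated by capacity expansion. Hillestad (4) reduced the problem with one concave constraint to searches along the edges of $P$, and showed that its local extreme points are finite in number by counting edges; see also Hillestad and Jacobsen (5). By McMullen's theorem (8), this count is $O(m^{\lfloor n/2\rfloor})$ for fixed $n$. Hillestad does not assume that the budget is nondecreasing. Without that assumption, averaging over objectives does not in general improve the order of the count (Section 5).

The average number of critical points of a linear function is a form of total curvature, as in Banchoff (1). The closest earlier work we know is that of Fu (3) and of Pokorný and Rataj (11), which establishes locally finite curvature measures for sets described by differences of convex functions. It does not address the extremal question considered here. Two of our tools are borrowed. One is Minkowski's equilibrium relation among the facets of a polyhedron, which also underlies the edge weights of Izmestiev (7) and of Narayanan, Shah and Srivastava (10). The other is the subdivision formula for mixed volumes, as used by Huber and Sturmfels (6).

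Let $\Lambda(n,k)$ be the supremum, over all problems B with any number of rows, of the expected number of strict local solutions. This paper shows that

$$\Lambda(n,1)=(n-2)2^{n-1}+2,\qquad \Lambda(n,k)=\binom nk2^{n-k}+O(n^{k-1}2^n)\quad(k\text{ fixed}).$$

For $k=1$, all local solutions are strict with probability one. The exponential factor comes entirely from the choice of which activities to use: under one budget, the expected number of local solutions using exactly a given set of $r\ge1$ activities is at most $r$.

## 2. LOCAL SOLUTIONS AND POLYHEDRAL BUDGETS

We first show that it suffices to consider piecewise linear budgets. For a compact set $F$, let $N(F)$ be the number of strict local solutions, and $N^+(F)$ the number of these with all coordinates positive. These counts are Lebesgue measurable in $c$, since the event that either is at least $r$ is a projection of a Borel set. Limits of compact sets are taken in the Hausdorff distance. In particular, a decreasing sequence of nonempty compact sets converges to its intersection.

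LEMMA 1. *Let $k=1$. With probability one, B has finitely many local solutions, each is strict, and each lies on an edge of $P$.*

Proof

Almost surely $cx$ is nonconstant on every face $\Phi$ of $P$ of positive dimension. Let $z$ be a local solution in the relative interior of $\Phi$, and put $K=\{x\in\Phi:g(x)>0\}$. This convex set contains all points of $\Phi$ near $z$ with $cx>cz$. It contains no $y$ with $cy<cz$, since $z$ would then lie between two points of $K$. Hence $z$ minimizes $cx$ on the closure $\bar K$, and the minimizers form a face of $\bar K$ of dimension $\dim\Phi-1$.

A convex body has at most countably many faces of codimension one. If $\dim\Phi\ge2$, the restriction of $c$ to the directions of $\Phi$ must therefore lie on one of countably many rays, an event of probability zero. If $\Phi$ is an edge, $z$ is an endpoint of $\bar K$. Together with the vertices of $P$, this leaves finitely many points. Finally, a local solution that is not strict is a limit of other local solutions. ∎

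LEMMA 2. *If compact sets $F_t$ converge to $F$, then $EN(F)\le\liminf EN(F_t)$. The same holds for $N^+$.*

Proof

The support function of a compact set is differentiable almost everywhere. Hence, almost surely, $cx$ has a unique maximizer on every nonempty set $F_t\cap U$, where $U$ is a closed ball with rational center and radius.

Let $z$ be a strict local solution on $F$. Choose such a ball with $z$ in its interior and with $z$ the only maximizer on $F\cap U$. The maximizers on $F_t\cap U$ converge to $z$. For large $t$ they are interior to $U$, so they are strict local solutions on $F_t$, and they are positive if $z$ is. Apply this to any finite collection of points $z$, and then use Fatou's lemma. ∎

LEMMA 3. *The feasible region of B is the limit of a decreasing sequence of feasible regions with the same $P$ and with budgets of the form*

$$g_l(x)=\min_{w\in W_l}wx-1,\qquad W_l\subset\mathbb R^n_+\text{ finite}. \tag{2.1}$$

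Proof

Treat each budget $g$ separately, and let $K=\{x\ge0:g(x)>0\}$. If $K$ is empty, take $W=\{0\}$. Otherwise $K$ is convex, relatively open in the orthant, and closed under increasing coordinates. List its rational points $y^1,y^2,\dots$ and put

$$K_t=\operatorname{conv}\{y^1,\dots,y^t\}+\mathbb R^n_+\subset K.$$

This polyhedron omits the origin, so it equals $\{x\ge0:g^t(x)\ge0\}$ for some $g^t$ of the form (2.1). The sets $\{x\ge0:g^t(x)>0\}=\bigcup_{\lambda>1}\lambda K_t$ increase with $t$. Their union is $K$, because for each $x\in K$ there are $\theta<1$ and a rational $y\in K$ with $y\le\theta x$. ∎

## 3. LOCAL SOLUTIONS UNDER ONE BUDGET

Let $k=1$, and call $x$ *affordable* if $g(x)\le0$. For $J\subset[n]=\{1,\dots,n\}$, let $P_J$ be the face of $P$ on which the variables outside $J$ vanish. Restricting B to $P_J$ gives a problem of the same form, called subproblem $J$. Define

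$$s_J=\Pr\{\text{the maximizer of }cx\text{ on }P_J\text{ is affordable}\},\qquad s_\emptyset=1.$$

These probabilities involve only the solutions of ordinary linear programs.

THEOREM 1. *Let $k=1$. The expected number of local solutions of B is at most*

$$n+\sum_{0<|J|<n}(n-|J|-1)\,s_J\ \le\ (n-2)2^{n-1}+2. \tag{3.1}$$

*The expected number with a given nonempty support $J$ is at most $|J|$.*

Proof

By Lemma 1 we may count strict local solutions. Take the approximations of Lemma 3, and increase the constant 1 in (2.1) very slightly so that the budget vanishes at no vertex of $P$. The resulting regions contain $F$ and still converge to it. Eventually they contain the same vertices of $P$ as $F$, and so have the same $s_J$. By Lemma 2 it suffices to treat such a budget. For the last assertion, make the same reduction in subproblem $J$, using $N^+$.

Let $t_J$ be the expected number of local solutions $z$ of subproblem $J$ with support $J$ and $g(z)=0$. We shall prove

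$$t_J+s_J\le\sum_{j\in J}s_{J\setminus j}\qquad(J\ne\emptyset). \tag{3.2}$$

To simplify notation, take $J=[n]$. If some row $w$ of the budget is zero, then $g<0$ everywhere and (3.2) is immediate. Otherwise divide each affine piece of $g$ by the sum of its coefficients. This preserves the sign of $g$ and gives

$$g(x)=\min_w\,(wx-\beta_w),\qquad w\in\Delta.$$

For each $x$, fix a row $w(x)$ attaining the minimum. Then

$$(w(x)-w(y))(y-x)\ge0. \tag{3.3}$$

*Weights on the edges.* Put $Q=P-\mathbb R^n_+$. Then $Q\cap\mathbb R^n_+=P$, each vertex of $Q$ is a vertex of $P$, and the normal cones $C_v$ of the vertices of $Q$ subdivide $\mathbb R^n_+$. Each edge $e$ of $Q$, bounded or not, has an $(n-1)$-dimensional normal cone $C_e$. With $\mathbf 1=(1,\dots,1)^T$, define

$$\pi_v=\int_{C_v}\exp(-c\mathbf 1)\,dc,\qquad \mu_e=\int_{C_e}\exp(-c\mathbf 1)\,dc,$$

using Lebesgue measure of the appropriate dimension. Thus $\pi_v$ is the probability that $v$ maximizes $cx$ on $P$.

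The facets of $C_v$ are the cones $C_e$ of the edges at $v$. The outer unit normal of $C_e$ is the unit direction $d_{v,e}$ in which $e$ leaves $v$. The divergence theorem for $\exp(-c\mathbf 1)$ on $C_v$ gives

$$\sum_{e\ni v}\mu_e\,d_{v,e}=-\pi_v\mathbf 1. \tag{3.4}$$

An unbounded edge $e$ is a ray along which a single coordinate $x_j$ decreases. Let $u$ be its point with $x_j=0$. The cone $C_e$ consists of those $c\ge0$ with $c_j=0$ for which $u$ is optimal on $P_{J\setminus j}$. Hence $u$ is a vertex of $P_{J\setminus j}$, and $\mu_e$ is the probability that it is optimal there. Distinct rays for the same $j$ give distinct points $u$. Cut every unbounded edge off at its point $u$.

*Summation over affordable segments.* The affordable part of each edge now consists of at most two closed segments. At each end $x$ of such a segment, record the number $\mu_e\,w(x)d$, where $d$ is the unit direction pointing into the segment. By (3.3), the two numbers recorded for a segment have a nonnegative sum. If a ray has been cut to a single affordable point, give it a vertex end and a cut end with opposite directions, so that the two numbers cancel. The total of all recorded numbers is therefore nonnegative.

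There are three kinds of ends.

(a) *Affordable vertices $v$ of $Q$.* By (3.4) and $w(v)\mathbf 1=1$, the vertex ends at $v$ contribute $-\pi_v$. Together they contribute $-s_J$.

(b) *Affordable cut ends $u$.* A ray for coordinate $j$ contributes $\mu_ew_j(u)\le\mu_e$. These ends contribute at most $\sum_js_{J\setminus j}$.

(c) *Crossing points.* These are the ends $z$ interior to an edge. Here $g(z)=0$ and $g(z-\lambda d)>0$ for small $\lambda>0$. Hence $w(z)d<0$, and the contribution is $-\mu_e|w(z)d|$.

It follows that

$$s_J+\sum_{\text{crossing points }z}\mu_e|w(z)d|\le\sum_{j\in J}s_{J\setminus j}. \tag{3.5}$$

*The probability attached to a crossing point.* Let $z>0$ be a local solution with $g(z)=0$. It is not a vertex of $P$, and $P$ coincides with $Q$ near $z$. By Lemma 1, almost surely $z$ is interior to an edge $e$ of $Q$ on which $cx$ is nonconstant. Nearby points in the improving direction are unaffordable, so $z$ is a crossing point.

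Near $z$, the polyhedron $\{x\in Q:w(z)(x-z)\le0\}$ is contained in $F$. Thus $z$ maximizes $cx$ on this polyhedron, and linear programming duality gives

$$c=p+\gamma w(z),\qquad p\in C_e,\quad\gamma\ge0.$$

In the coordinates $(p,\gamma)$, the volume element is $|w(z)d|\,dp\,d\gamma$ and the density of $c$ is $\exp(-p\mathbf 1-\gamma)$. The probability that $c$ has this form is therefore exactly $\mu_e|w(z)d|$. So $t_J$ is at most the sum over crossing points in (3.5), which proves (3.2).

*Summation over supports.* A local solution with $g(z)<0$ solves the linear program without the budget. In subproblem $J$, the expected number of local solutions with support $J$ is consequently at most $s_J+t_J\le|J|$. A local solution of B with support $J$ is one of these, which proves the last assertion.

For B itself, the expected total is at most

$$s_{[n]}+\sum_{J\ne\emptyset}t_J\le s_{[n]}+\sum_{J\ne\emptyset}\Big(\sum_{j\in J}s_{J\setminus j}-s_J\Big).$$

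Collecting terms gives the left side of (3.1). Its coefficients are nonnegative, and replacing each $s_J$ by 1 gives

$$n+\sum_{i=1}^{n-1}\binom ni(i-1)=(n-2)2^{n-1}+2.\qquad ∎$$

COROLLARY. *Let $k=1$, and suppose instead that the $c_j$ are independent on $[0,1]$ with densities at most $\phi$. The expected number of local solutions is at most $(\mathrm e\phi)^n\big((n-2)2^{n-1}+2\big)$.*

Proof

The joint density is at most $(\mathrm e\phi)^n\exp(-c\mathbf 1)$. ∎

## 4. LOCAL SOLUTIONS UNDER SEVERAL BUDGETS

With several budgets, local solutions need not lie on edges, and mixed volumes take the place of edge weights. For compact convex sets in $\mathbb R^d$, the mixed volume $V(D_1,\dots,D_d)$ is $1/d!$ times the coefficient of $\lambda_1\cdots\lambda_d$ in $\operatorname{vol}(\sum\lambda_iD_i)$. We use three classical facts (14, Sections 5.1 and 10.1).

- Mixed volume is nonnegative, and it is monotone, translation invariant and Minkowski additive in each argument.
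- For $d$ segments it equals $|\det|/d!$, where the determinant is that of the segments regarded as vectors.
- For a $d$-simplex $\Delta$, the mixed volume of $j$ copies of $-\Delta$ and $d-j$ copies of $\Delta$ is $\binom dj\operatorname{vol}\Delta$.

The next lemma is the familiar subdivision formula, in the form we need.

LEMMA 4. *For $i=1,\dots,d$, let $\psi_i$ be a maximum of finitely many affine functions on $\mathbb R^d$ whose gradients lie in a compact convex set $D_i$. Then*

$$\sum_yV(\partial\psi_1(y),\dots,\partial\psi_d(y))\le V(D_1,\dots,D_d).$$

Proof

By monotonicity, we may take $D_i$ to be the convex hull of the gradients. For $\lambda>0$, the sets $\sum_i\lambda_i\partial\psi_i(y)$ are the subdifferentials of $\sum_i\lambda_i\psi_i$. They cover $\sum_i\lambda_iD_i$ and have disjoint interiors. They are full dimensional at a finite set of points $y$ that does not depend on $\lambda$. Add their volumes and compare the coefficients of $\lambda_1\cdots\lambda_d$. ∎

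THEOREM 2. *The expected number of strict local solutions of B with a given support of size $r$ is at most $\binom{r+k-1}k$ if $r>k$, and at most $\binom{2k}k$ if $r\le k$.*

Proof

Passing to the subproblem, we may suppose $r=n$ and bound $EN^+(F)$. If $n\le k$, adjoin $k+1-n$ variables subject only to $0\le x_j\le1$. This does not change $N^+$. We may thus assume $k\le d$, where $d=n-1$.

By Lemmas 2 and 3, take the budgets in the form (2.1). Then $F$ is a finite union of polytopes, one for each choice of a row from every $W_l$. Increasing the coefficients by at most $\eta$ replaces each polytope by a subset containing a $1-O(\eta)$ multiple of it. By Lemma 2 again, we may assume that all rows of $A,W_1,\dots,W_k$ are positive and that no $n+1$ of the corresponding hyperplanes meet. Rescale each inequality so that its row lies in $\Delta$, as in Theorem 1.

Let $z>0$ be a strict local solution for some $c$. Let $a_1,\dots,a_p$ be the rows of $A$ active at $z$, put $S=\{l:g_l(z)=0\}$, and choose an active row $w_l$ for each $l\in S$. These rows have rank $n$. Otherwise $F$ would contain a segment with midpoint $z$, contradicting strictness.

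By general position, $p+|S|=n$ and no other of the hyperplanes passes through $z$. In particular, $p\ge1$ and there are finitely many possible points $z$. Near $z$, the region $F$ is defined by these $n$ inequalities. Hence

$$\Pr\{z\text{ is a local solution}\}=\operatorname{vol}\sigma_z/\operatorname{vol}\Delta, \tag{4.1}$$

where $\sigma_z\subset\Delta$ is the $d$-simplex whose vertices are the $n$ rows.

Define the convex piecewise linear functions

$$\varphi_0(x)=\max_i\,(a_ix-b_i),\qquad\varphi_l(x)=\max\{\varphi_0(x)-g_l(x),\,0\},\quad l=1,\dots,k,$$

and restrict them to the $d$-dimensional space $\sum_jx_j=0$. The gradients of $\varphi_0$ lie in a translate of $\Delta$, and those of the other $\varphi_l$ lie in $\Delta-\Delta$. Let $\psi_1,\dots,\psi_d$ consist of $\varphi_1,\dots,\varphi_k$ and $d-k$ copies of $\varphi_0$.

Let $y$ be the projection of $z$ along $\mathbf 1$. Translation along $\mathbf 1$ does not change which affine pieces attain the maxima. Also, distinct points $z$ have distinct projections, since $\varphi_0(z+t\mathbf 1)=t$.

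For $l\in S$, the subdifferential $\partial\varphi_l(y)$ contains the segment $[0,a_1-w_l]$. For a budget $l\notin S$, we have $\varphi_l=\varphi_0-g_l$ near $y$. Consequently each of the remaining $d-|S|=p-1$ subdifferentials $\partial\psi_i(y)$ contains a translate of $\operatorname{conv}\{a_1,\dots,a_p\}$. Select in them translates of $[a_1,a_2],\dots,[a_1,a_p]$, one in each. Up to translation and sign, our $d$ segments are the edges of $\sigma_z$ at $a_1$. Therefore

$$V(\partial\psi_1(y),\dots,\partial\psi_d(y))\ge\operatorname{vol}\sigma_z.$$

By Lemma 4, $\sum_z\operatorname{vol}\sigma_z$ is at most the mixed volume of $k$ copies of $\Delta-\Delta$ and $d-k$ copies of $\Delta$. This equals

$$\sum_j\binom kj\binom dj\operatorname{vol}\Delta=\binom{d+k}k\operatorname{vol}\Delta.$$

The theorem follows from (4.1). ∎

## 5. PROBLEMS WITH MANY LOCAL SOLUTIONS

The preceding bounds add contributions from all supports. We now show that a single problem can make these contributions large simultaneously.

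THEOREM 3. *For all $n,k\ge1$ and $\eta>0$, there is a problem B with smooth budgets whose expected number of strict local solutions exceeds*

$$1+\sum_{r>k}\binom nr\left(\binom rk-1\right)-\eta. \tag{5.1}$$

Proof

*The polytope.* For $S\subset[n]$, define $v^S$ by

$$v^S_i=(n+1)^{-|\{j\in S:\ j>i\}|}\quad(i\in S),\qquad v^S_i=0\quad(i\notin S).$$

Let $P$ consist of the nonnegative vectors lying below some convex combination of the $v^S$. This polytope has the form required in B.

Compare vectors lexicographically, beginning with the last coordinate. Among the projections of the $v^S$ onto the coordinates in $J$, the greatest is $v^J$. Indeed, if a projection agrees with $v^J$ above $i\in J$, then $S$ contains every element of $J$ above $i$, and so $v^S_i\le v^J_i$.

Hence there is a constant $M$ such that, if $c>0$ and $c_{i+1}\ge Mc_i$ for all $i$, then $v^J$ is the unique maximizer of $cx$ on $P_J$ for every $J$. Call such a $c$ *steep*. By giving the $c_j$ rapidly increasing means, we can make $c$ steep with probability as close to one as desired. A final rescaling of the variables restores the means to one.

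*The feasible region.* Call a pair $(I,T)$ of disjoint subsets of $[n]$ *admissible* if $I\ne\emptyset$, $|T|=k$ and $\max T>\min I$. A set of size $r>k$ equals $I\cup T$ for exactly $\binom rk-1$ admissible pairs. Thus the sum in (5.1) counts the admissible pairs.

Let $0<\delta<1$. For an admissible pair, write $T=\{j_1,\dots,j_k\}$ and $\varepsilon=\delta^{2|I|}$, and put

$$R_l(x)=\sum_{i\in I}\Big(\frac{x_i}{v^I_i}-1\Big)+\frac1\varepsilon\Big(x_{j_l}+\delta\sum_{j\in T}x_j\Big),$$

$$H_l(I,T)=\{x\in P_{I\cup T}:R_l(x)\le1\}.$$

Also put $H_*=\{x\in P:\sum_ix_i/v^{[n]}_i\le n\}$ and

$$F_\delta=\bigcap_{l=1}^k\Big(H_*\cup\bigcup_{(I,T)}H_l(I,T)\Big).$$

Let $\delta\to0$ along a fixed sequence. Almost surely $cx$ has a unique maximizer $z(I,T)$ on $\bigcap_lH_l(I,T)$, for every admissible pair and every $\delta$ in the sequence. Fix a steep $c$ with this property. Constants below may depend on $c$.

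*Location of the maximizers.* We claim that $z=z(I,T)$ satisfies

$$z\to v^I,\qquad z_j\ge\varepsilon/2\quad\text{for all }j\in T\text{ and small }\delta. \tag{5.2}$$

The constraints give $z_j\le n\varepsilon$ for $j\in T$. Since $R_l(v^I)=0$, we have $cz\ge cv^I$. Every limit point of $z$ is therefore a maximizer on $P_I$, so $z\to v^I$.

For a sufficiently large constant $\kappa$, the inequality $cx\le cv^I+\kappa\sum_{j\in T}x_j$ holds at every vertex of $P_{I\cup T}$, and hence throughout it. Thus $cz-cv^I=O(\varepsilon)$.

Suppose $z_j<\varepsilon/2$ for some $j\in T$, and consider the convex combination

$$x=(1-\sqrt\delta)\,z+(\sqrt\delta-\varepsilon/4)\,v^I+(\varepsilon/4)\,v^{I\cup\{j\}}\in P_{I\cup T}.$$

If $j_l\ne j$, then $R_l(x)\le1-\sqrt\delta+\delta/4\le1$. If $j_l=j$, then $R_l(z)\le1/2+o(1)$, so $R_l(x)\le3/4+o(1)$. Thus $x\in\bigcap_lH_l(I,T)$ for small $\delta$. But

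$$cx-cz=\frac\varepsilon4\big(cv^{I\cup\{j\}}-cv^I\big)-O(\sqrt\delta\,\varepsilon)>0$$

for small $\delta$, a contradiction. This proves (5.2).

*Separation of the maximizers.* Let $z'=z(I',T')$. By (5.2), its support is $I'\cup T'$ for small $\delta$. We show that $z'\notin H_l(I,T)$ for every $l$ and every admissible $(I,T)\ne(I',T')$, once $\delta$ is small. This is clear unless $I'\cup T'\subset I\cup T$. In that event there are three cases.

(a) Some $j$ lies in $T\cap I'$. Then $z'_j$ has a positive limit, so the term $\delta z'_j/\delta^{2|I|}$ of $R_l(z')$ tends to infinity.

(b) $T\cap I'=\emptyset$, and some $j$ lies in $T\cap T'$. Then $I'\subset I$. The inclusion is proper, since $I'=I$ would force $T'=T$. By (5.2), the same term is at least $\delta^{1+2|I'|-2|I|}/2\ge1/(2\delta)$.

(c) $I'\cup T'\subset I$. Let $i=\min I'$. The set $I\setminus I'$ contains $\max T'>i$, so $v^{I'}_i/v^I_i\ge n+1$. Hence $R_l(z')\ge n+1-|I|-o(1)>1$.

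The argument of (c), with $[n]$ in place of $I$, also shows that $z'\notin H_*$.

It follows that the points $z(I,T)$ are distinct, and that $F_\delta$ coincides with $\bigcap_lH_l(I,T)$ near $z(I,T)$. Each is therefore a strict local solution. So is $v^{[n]}\in H_*$, the unique maximizer on $P$. By Fatou's lemma, $EN(F_\delta)$ exceeds (5.1) for some $\delta$, provided the probability of steepness is close enough to one.

*The budgets.* Let $g_l$ be the minimum of $\sum_ix_i/v_i^{[n]}-n$ and the affine functions

$$R_l(x)-1+L\sum_{i\notin I\cup T}x_i,$$

one for each admissible pair. These budgets satisfy the conditions of B, and their feasible regions decrease to $F_\delta$ as $L\to\infty$. By Lemma 2, the expectation exceeds (5.1) for some $L$.

Finally, replace each minimum $\min_qf_q$ by $-\tau\log\sum_q\exp(-f_q/\tau)$. This function is smooth, concave and nondecreasing, and it increases to the minimum as $\tau\downarrow0$. Lemma 2 applies once more. ∎

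COROLLARY. *For every $n$, $\Lambda(n,1)=(n-2)2^{n-1}+2$. For fixed $k$, $\Lambda(n,k)=\binom nk2^{n-k}+O(n^{k-1}2^n)$.*

Proof

For $k=1$, expression (5.1) equals $(n-2)2^{n-1}+2-\eta$, which matches Theorem 1. In general, $\sum_r\binom nr\binom rk=\binom nk2^{n-k}$, so Theorem 3 gives $\Lambda(n,k)\ge\binom nk2^{n-k}-2^n$. By Theorem 2, each support of size $r$ contributes at most $\binom rk+O(n^{k-1})$. Summing over supports gives the upper bound. ∎

Both the averaging and the monotonicity of the budget are needed for a bound independent of $m$.

For the first point, let $n=3$ and write $x=t\mathbf 1+y$ with $\sum_jy_j=0$. Let $\|y\|_D$ be the gauge of a regular $m$-gon $D$ inscribed in the unit circle of the $y$-plane. The constraints

$$x\ge0,\qquad t\le1+\tfrac1{10}(1-\|y\|_D),\qquad t\le1+\tfrac1{10}(|y|-1)$$

define a problem B with $m$ rows and one budget. Since $|y|\le\|y\|_D$, they imply $t\le1$, with equality possible exactly when $y$ is a vertex of $D$. The particular objective $c=(1,1,1)$ thus has at least $m$ strict local solutions.

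For the second point, take $g(x)=\sum_j(x_j-x_j^2)$. This budget is concave but not nondecreasing, like the one in the numerical example of (4). For $n=2$, choose $m-1$ points on the circle $g=0$ with both coordinates greater than $1/2$. Let $P$ consist of the nonnegative vectors below their convex hull, so that $P$ has $m$ rows. Each chosen point is isolated in $F$ and is therefore a local solution for every $c$. For even $n$, a product of $n/2$ such polygons gives order $m^{n/2}$ local solutions for every objective, where $m$ is now the total number of rows.

The exact value of $\Lambda(n,k)$ for $k\ge2$ is left open. So is the best constant for separable budgets, since those of Theorem 3 need not be separable.

## 6. AN EXAMPLE

The following problem has one separable budget, with available funds $h$.

$$\begin{aligned}\max\ &c_1x_1+c_2x_2+c_3x_3\\ \text{s.t.}\ &x_1+x_2+x_3\le65,\qquad 0\le x_j\le64,\\ &\sqrt{x_1}+\sqrt{x_2}+\sqrt{x_3}\le h.\end{aligned}$$

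The polytope has 15 edges. Without the budget, the solution is almost surely a permutation of $(64,1,0)$, which costs 9. A single activity at full level costs 8. The left side of (3.1) is therefore 3 when $h<8$ and 6 when $h\ge8$.

Take $h=11$. The edge $x_1+x_2=65$, $x_3=0$ has affordable ends and an unaffordable middle, and $(49,16,0)$ is a crossing point. In subproblem $\{1,2\}$, the normalized row of this edge is $(1/2,1/2)$, and the normalized budget gradient at that point is $(4/11,7/11)$. The point is a local solution when $c_1/(c_1+c_2)$ lies strictly between $4/11$ and $1/2$, which has probability $3/22$. The third activity offers no local improvement, because its marginal cost at zero is infinite. Table 1 gives the same calculation for four levels of funds.

Table 1

| $h$ | Crossing points, up to permutation | Number of crossing points | Probability that each is a local solution | LP solution affordable | Expected number of local solutions | Left side of (3.1) |
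|---|---|---|---|---|---|---|
| 7 | $(49,0,0)$ | 3 | 1 | no | 3 | 3 |
| 8.5 | $(64,\tfrac14,0)$ | 6 | 16/17 | no | 96/17 | 6 |
| 11 | $(49,16,0)$ | 6 | 3/22 | yes | 20/11 | 6 |
| 12 | none | 0 | – | yes | 1 | 6 |

For $8<h<9$ the expected number is $48/h$. As $h$ decreases to 8, it approaches $\Lambda(3,1)=6$.
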